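\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\oK}{\overline K}
\newcommand{\oD}{\overline D}
\newcommand{\od}{\overline d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sk}{skew}

\title{Maximum Variance Unfolding Recovers Euclidean Distances from Random Upper Bounds: Sharp Threshold and Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Variance Unfolding (MVU) and Minimum Volume Embedding (MVE) spread a set of points as widely as given bounds on their distances allow. Ding and Qi asked why these models work so well, and proved error bounds under uniform sampling for a different model. In this paper, we answer the question for MVU and MVE themselves. Let $n$ points be drawn from a compactly supported density in a fixed dimension, and let $m$ uniformly sampled distances be used only as upper bounds. We prove that exact recovery has a sharp threshold at $m=n\log n/(2\tau)$, where $\tau$ is the halfspace depth of the mean. Above the threshold, recovery survives arbitrary overestimates of all the other distances. For centrally symmetric densities that are bounded below near the center, no estimator with this robustness has a lower threshold. We also prove an error bound for every distribution of nonnegative noise, with a matching lower bound in the symmetric case, and a bound for the slack models under two-sided noise. The threshold and the upper bounds extend to distance-dependent sampling, including sampling within a fixed radius in a convex domain.
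\end{abstract}

\section{Introduction}

The purpose of this paper is to determine when maximizing the variance of an embedding recovers the true Euclidean distances from a sparse random sample of them. Variance maximization is the principle behind Maximum Variance Unfolding (MVU) \cite{WS} and Minimum Volume Embedding (MVE) \cite{SJ}, and it is widely used in sensor localization \cite{BLTYW}. Ding and Qi \cite{DQ} drew attention to a puzzle about it. The variance is the nuclear norm of the Gram matrix, so matrix completion theory recommends making it small, while practice recommends making it large. We show that maximization is correct, and we find its sample complexity up to a factor $1+o(1)$. The first three subsections describe the data and the earlier work, and the fourth states our results.

\subsection{Distances in Networks and Their Upper Bounds}

In a social or communication network, few pairs come with a measured distance. The usual model for these pairs is a Bernoulli random graph, which is the setting of \cite{DQ}. Often a measurement is only an upper bound. A message may be delayed, a signal may be reflected, and two close acquaintances may leave few records of contact. Such errors can be large and can affect most of the data, and the accurate measurements carry no label.

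Upper bounds are convex constraints on the points, which makes them attractive in localization \cite{DPE}. On their own, however, they determine nothing: all of them hold when the points coincide. Nuclear norm minimization returns exactly that configuration. Any recovery from upper bounds must therefore be due to an objective that pushes the points apart.

\subsection{Embedding Methods Based on Variance}

The guarantees for MVU that we know of concern neighborhood graphs in which shortest paths approximate the true distances. Arias-Castro and Pelletier \cite{AP} proved consistency for manifolds isometric to convex sets. Paprotny and Garcke \cite{PG} showed that MVU is a regularized shortest path method, and quantitative bounds along these lines are given in \cite{AJP,ACPV}. These results place MVU on the same footing as ISOMAP.

On a sparse Bernoulli graph, shortest paths are useless; see Frieze and Pegden \cite{FP}. With logarithmic degree and dimension at least two, the path distance between two typical points tends to infinity although the points lie in a bounded set (Section \ref{sec:interp}). We will show that MVU is exact in this regime.

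\subsection{Error Bounds in Distance Matrix Completion}

Ding and Qi \cite{DQ} combine least squares with a nuclear norm penalty, which they correct by rewarding variance along the leading eigenvectors of an initial estimator. From $m$ uniform samples in dimension $r$, they obtain a mean squared error of order $rn\log n/m$. Their model includes one linearized step of MVE, but not MVU or MVE itself, and their bound does not vanish with the noise. Tasissa and Lai \cite{TL} prove exact recovery by nuclear norm minimization from $O(rn\log^2n)$ exact distances under incoherence. Zhang, Zhao and Ding \cite{ZZD} extend the approach of \cite{DQ} to sparse outliers. Javanmard and Montanari \cite{JM} analyze trace minimization on geometric graphs. If computation is ignored, $(\frac12+o(1))n\log n$ exact distances determine a generic configuration in $\R^r$ \cite{LNPR}.

All of these works use measurements as two-sided constraints. The closest one-sided results are in phase retrieval, where relaxing equalities to inequalities is exact if a good initial vector is supplied \cite{BR,GS}. MVU has no such input.

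\subsection{Main Contributions}

We state the results here for uniform sampling. The points are drawn from a compactly supported density $\mu$ on $\R^r$, with $r$ fixed. Each point takes part in about $\lambda$ measurements, so $m\approx\lambda n/2$. Let $\tau$ be the least mass of a halfspace that contains the mean of $\mu$, which is the depth of the mean in the sense of Tukey \cite{Tukey}.

\begin{itemize}
\item[(i)] {\bf A sharp threshold for exact recovery.} With exact measurements, MVU and MVE recover every distance with probability tending to one if $\lambda\ge(1+\eps)\tau^{-1}\log n$, and both fail if $\lambda\le(1-\eps)\tau^{-1}\log n$ (Theorem \ref{thm:threshold}). Recovery persists when an adversary supplies arbitrary overestimates for all other pairs, so that only $O(n\log n)$ of the $\binom n2$ numbers need be correct. For the uniform distribution on any convex body, the threshold lies between $2\log n$ and $e\log n$.

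\item[(ii)] {\bf Error bounds.} If the measurement errors are nonnegative with distribution function $F$, and $b$ bounds the diameter, then the expected mean absolute error is at most a constant times
\[
\int_0^b\exp\big(-(\tau-\eps)\lambda F(t)\big)\,dt
\]
(Theorem \ref{thm:main}). This holds for every $\lambda$ and every $F$, with no tuning and no initial estimator. For the two-sided noise of \cite{DQ}, the slack models have error of order $\sigma\sqrt{n\log n/m}$, where $\sigma$ is the noise level (Theorem \ref{thm:slack}).

\item[(iii)] {\bf Optimality among all estimators.} Under a mild condition on $\mu$, every estimator has error at least a constant times the same integral, with $\frac12+\eps$ in place of $\tau-\eps$, against some adversary. Exact recovery is then impossible for $\lambda\le(2-\eps)\log n$ (Theorem \ref{thm:lower}). Centrally symmetric distributions have $\tau=\frac12$, so for them MVU has the best possible threshold and error exponent.
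\end{itemize}

Parts (i) and (ii) also hold, with a suitable $\tau$, when the sampling probability depends on the positions. On a convex domain it may vanish beyond a fixed radius.

\subsection{Organization and Notation}

Section \ref{sec:back} describes the models and the sampling rules. Section \ref{sec:cert} introduces the certificate on which the analysis rests and relates it to the penalty of \cite{DQ}. Section \ref{sec:bounds} constructs the certificate and gives the error bounds. Section \ref{sec:sharp} gives the threshold and the lower bounds, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The vector of ones is $\one$, and $\one_R$ is the indicator of $R$. We put $\sk A=(A-A^T)/2$ and $t_+=\max\{t,0\}$. For $v=(v_1,\dots,v_n)$ with scalar or vector entries, $\|v\|_1=\sum_i\|v_i\|$ and $\|v\|^2=\sum_i\|v_i\|^2$. For an index set $U$, we obtain $v^U$ and $B^U$ by setting to zero the entries outside $U$ and outside $U\times U$, respectively. A \emph{weight matrix} is a symmetric nonnegative $n\times n$ matrix with zero diagonal.

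\section{Background}\label{sec:back}

This section fixes the loss function, the two embedding models and the model for the data.

\subsection{Distance Matrices and Gram Matrices}

Let $p_1,\dots,p_n\in\R^r$ be the true points, with centroid $\overline p$, and put $x_i=p_i-\overline p$. Let $X$ have rows $x_i^T$, and let $P$ be the orthogonal projection onto its column space. We write
\[
\oK=XX^T,\qquad \od_{ij}=\|x_i-x_j\|,\qquad \oD_{ij}=\od_{ij}^{\,2}.
\]
A \emph{centered Gram matrix} is a matrix $K\succeq0$ with $K\one=0$. It determines, and is determined by, the Euclidean distance matrix $D_{ij}=K_{ii}-2K_{ij}+K_{jj}$. Its total variance is $\Tr K$. Our loss is
\[
\err(D)=\frac1{n^2}\sum_{i,j}|D_{ij}-\oD_{ij}|.
\]

\subsection{MVU and MVE Models}

Given bounds $d_{ij}\in[0,\infty]$, MVU in its inequality form \cite{WS,SBXD} is the semidefinite program
\begin{equation}\label{eq:MVU}
\max\ \Tr K\quad\text{s.t.}\quad K\succeq0,\quad K\one=0,\quad D_{ij}\le d_{ij}^2\ \text{ for all }i<j.
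\end{equation}
It does not use the dimension $r$. MVE replaces $\Tr K$ by the sum of the $r$ largest eigenvalues of $K$ minus the sum of the others. This objective is at most $\Tr K$, with equality when $K$ has rank at most $r$.

Call $K$ \emph{admissible} if it is feasible in \eqref{eq:MVU} and $\Tr K\ge\Tr\oK$. When $\oK$ is feasible, every global optimum of MVU or MVE is admissible. We will bound the error of all admissible matrices at once.

\subsection{Distance Sampling Rules}

The points $p_i$ are independent with law $\mu$. Given the points, each pair is measured an independent Poisson number of times with mean $\lambda\kappa_{ij}/n$, where $\kappa_{ij}=\kappa(p_i,p_j)$. We make the following assumption throughout.

\begin{assumption}\label{ass}
The law $\mu$ has a density and mean zero, and its support $\mathcal X$ has diameter at most $1$. The function $\kappa:\mathcal X^2\to[0,1]$ is symmetric and measurable. For some $\kappa_0>0$, one of the following holds.
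\begin{itemize}
\item[(a)] {\bf Global rule.} $\kappa\ge\kappa_0$ everywhere.
\item[(b)] {\bf Local rule.} $\mathcal X$ is convex, the density is bounded above and away from zero on $\mathcal X$, and there is $h>0$ such that $\kappa(x,y)\ge\kappa_0$ whenever $\|x-y\|\le h$.
\end{itemize}
\end{assumption}

The conditions on the mean and the diameter are normalizations. The pair $(\mu,\kappa)$ is fixed, while $\lambda$ and the noise may depend on $n$. The uniform sampling rule is $\kappa\equiv1$. The indicator of $\|x-y\|\le h$ gives a randomly thinned unit ball rule.

Each measurement exceeds the true distance by an independent error with distribution function $F$ on $[0,\infty)$. Let $\xi_{ij}$ be the smallest error among the measurements of the pair $ij$, with $\xi_{ij}=\infty$ if there are none. The data may be \emph{any} numbers satisfying
\begin{equation}\label{eq:data}
\od_{ij}\le d_{ij}\le\od_{ij}+\xi_{ij}\qquad(i<j).
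\end{equation}
The choice $d_{ij}=\od_{ij}+\xi_{ij}$ is the plain random model. In general, an adversary who knows everything may improve the measurements and report arbitrary overestimates for unmeasured pairs. The estimator sees only $(d_{ij})$. This is a semirandom model in the sense of Feige and Kilian \cite{FK}.

\section{A Stress Certificate for Variance Maximization}\label{sec:cert}

The dual variables of \eqref{eq:MVU} are nonnegative edge weights. They can be read as rates of a Markov process \cite{SBXD,GHW}, or as tensions in cables as in Connelly's energy method \cite{Connelly}. We use an inexact dual certificate, a device familiar from matrix completion \cite{Gross}. We first describe it and then explain what it means.

\subsection{Certificate Description}

For a weight matrix $\omega$, define the degree, force and stiffness at $i$ by
\[
\deg_i(\omega)=\sum_j\omega_{ij},\quad f_i(\omega)=\sum_j\omega_{ij}(x_i-x_j),\quad
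\Gamma_i(\omega)=\sum_j\omega_{ij}(x_i-x_j)(x_i-x_j)^T.
\]
For $w\in\R^n$ and $v\in(\R^r)^n$, put $e_{ij}(v)=\ip{x_i-x_j}{v_i-v_j}$ and
\begin{align*}
E_\omega(w)&=\sum_{i<j}\omega_{ij}(w_i-w_j)^2,&
\Pi(w)&=\frac1n\Big(\sum_iw_i\Big)^2+\frac1n\Big\|\sum_iw_ix_i\Big\|^2,\\
Q_\omega(v)&=\sum_{i<j}\omega_{ij}e_{ij}(v)^2,&
\Pi'(v)&=\frac1n\Big\|\sum_iv_i\Big\|^2+\frac1n\Big\|\sk\sum_ix_iv_i^T\Big\|^2.
\end{align*}
Both $\Pi$ and $\Pi'$ are squares of seminorms. Since $\|x_i\|\le1$, both are at most $2\|\cdot\|_1^2/n$.

\begin{definition}
Let $0<\gamma\le1$. A weight matrix $\omega$ is a \emph{$\gamma$-stress} if
\begin{itemize}
\item[(S1)] $\|f_i(\omega)-x_i\|\le\gamma^2/8$ for every $i$;
\item[(S2)] $E_\omega(w)\ge(1+\gamma)\|w\|^2$ whenever $\Pi(w)=0$;
\item[(S3)] $\sum_{i<j}\omega_{ij}|e_{ij}(v)|\ge\gamma\|v\|_1$ whenever $\Pi'(v)=0$.
\end{itemize}
\end{definition}

Condition (S1) says that the cables nearly balance the outward force of the objective. Condition (S2) controls motion out of the true subspace, and (S3) controls motion within it.

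\begin{proposition}\label{prop:det}
Suppose that $X$ has rank $r$. Every centered Gram matrix can be written as
\begin{equation}\label{eq:dec}
K=\oK+XV^T+VX^T+WW^T,
\end{equation}
where the rows $v_i$ of $V$ satisfy $\Pi'(v)=0$ and $\Pi$ vanishes on each column of $W$. Put $\mathcal N(K)=\|v\|_1+\|W\|^2$. Then $\err(D)\le4\mathcal N(K)/n$, and every $\gamma$-stress $\omega$ satisfies
\begin{equation}\label{eq:det}
\frac{\gamma^2}4\,\mathcal N(K)\le2\sum_{i<j}\omega_{ij}(D_{ij}-\oD_{ij})_++\Tr\oK-\Tr K.
\end{equation}
\end{proposition}

Thus the error of an admissible matrix is controlled by the excess of the bounds on the support of $\omega$. The other bounds play no part.

\subsection{Certificate Interpretation}\label{sec:interp}

Suppose first that all pairs are available. Let $\Sigma=X^TX/n$, and for $i\ne j$ put
\[
B_{ij}=\frac{1+\rho\,x_i^T\Sigma^{-1}x_j}{n(1-\rho)},
\]
where $\rho>0$ is small enough to make these weights positive. The Laplacian of $B$ is $(I-\one\one^T/n-\rho P)/(1-\rho)$. Hence every centered Gram matrix satisfies
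\begin{equation}\label{eq:identity}
\Tr\oK-\Tr K=\sum_{i<j}B_{ij}(\oD_{ij}-D_{ij})+\frac\rho{1-\rho}\ip{I-P}{K}.
\end{equation}
Under the constraints $D_{ij}\le\oD_{ij}$, the first term on the right is a weighted absolute error. The second is a multiple of the penalty of Ding and Qi, with their recommended parameter $\rho_2=1$ and with the \emph{true} eigenspace in place of the estimated one. Maximizing the variance therefore minimizes the nuclear norm outside the true subspace, without any knowledge of that subspace. This resolves the apparent conflict between the two principles. Our task is to keep an approximate form of \eqref{eq:identity} on a sparse graph, with nonnegative weights.

There is a local obstruction. Suppose that a hyperplane separates the neighbors of $p_i$ from both $p_i$ and the centroid of the other points. Reflecting $p_i$ in this hyperplane brings it closer to its neighbors and increases the variance. This leads to the constant
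\begin{equation}\label{eq:tau}
\tau=\operatorname*{ess\,inf}_{x\sim\mu}\ \min_{\|u\|=1}\ \int_{\{y:\ \ip uy\ge\min\{0,\ip ux\}\}}\kappa(x,y)\,d\mu(y).
\end{equation}
For $\kappa\equiv1$ this is the halfspace depth $\min_u\mu\{y:\ip uy\ge0\}$, which is positive. Hence $\tau>0$ under the global rule. It is also positive under the local rule: for $t=\min\{h,1\}$, the map $y\mapsto(1-t)x+ty$ sends $\{y\in\mathcal X:\ip uy\ge0\}$ into the part of the domain of integration that lies in $\mathcal X$ and within $h$ of $x$.

The mechanism has nothing to do with shortest paths. If the density is bounded, then $\int e^{-\theta\|x-y\|}d\mu(y)\le C\theta^{-r}$. The expected number of simple paths of measured pairs that start at $p_1$ and have length at most $L$ is therefore at most $e^{\theta L}\sum_{q\ge0}(C\lambda\theta^{-r})^q$. For $\theta=(2C\lambda)^{1/r}$ this equals $2e^{\theta L}$. It is $n^{o(1)}$ for every fixed $L$ when $r\ge2$ and $\lambda=O(\log n)$.

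\section{Error Bounds Under Random Sampling Rules}\label{sec:bounds}

We build a stress in three steps. We find dense weights, sparsify them on a core that contains most points, and attach each remaining point by a star. The first step extends \eqref{eq:identity} to both sampling rules.

\begin{lemma}\label{lem:dense}
There are $\gamma_0\in(0,1]$, $M_0\ge1$ and $\zeta_n\to0$, depending only on $(\mu,\kappa)$, such that with probability tending to one there is a weight matrix $B$ with $B_{ij}\le M_0\kappa_{ij}/n$, with $\|f_i(B)-x_i\|\le\zeta_n$ for all $i$, and with
\begin{equation}\label{eq:dense}
E_B(w)\ge(1+\gamma_0)\|w\|^2-M_0\Pi(w),\qquad Q_B(v)\ge\gamma_0\|v\|^2-M_0\Pi'(v)
\end{equation}
for all $w$ and $v$.
\end{lemma}

Fix such a configuration and such a $B$. Say that $\omega$ is \emph{$\beta$-close to $B$ at $i$} if their degrees, forces and stiffnesses at $i$ each differ by at most $\beta$, the last in spectral norm. The second step needs only a constant average degree.

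\begin{lemma}\label{lem:core}
For every $\beta>0$ there is $k=k(r,M_0,\beta)$ with the following property for large $n$. Let $A$ be the adjacency matrix of a graph with independent edges of probabilities $kB_{ij}$. With probability at least $1-e^{-n}$, there is a set $U$ such that $|U^c|\le\beta n$, $\|A^U/k-B^U\|_2\le\beta$, and $A^U/k$ is $\beta$-close to $B$ at every $i\in U$.
\end{lemma}

The third step shows that a point can be held in place as soon as the obstruction of Section \ref{sec:interp} is absent with some margin.

\begin{lemma}\label{lem:star}
Let $0<\delta<1/2$, let $\mathcal U$ be a $\delta$-net of the unit sphere, and let $s$ be a positive integer. Fix $i$ and an index set $\Lambda_i\not\ni i$. Suppose that, for each $u\in\mathcal U$, the set $\Lambda_i$ contains at least $s$ elements of
\[
H_{i,u}=\{j\ne i:\ \ip u{x_j}\ge\min\{0,\ip u{x_i}\}+4\delta\}.
\]
Then there are weights $0\le\omega_{ij}\le1/(\delta s)$, vanishing for $j\notin\Lambda_i$, such that
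\begin{equation}\label{eq:star}
f_i(\omega)=x_i,\qquad 1+\delta\le\deg_i(\omega)\le\frac1\delta,\qquad\Gamma_i(\omega)\succeq\frac{\delta^2}{2r}I.
\end{equation}
\end{lemma}

The next result joins the pieces. Its main point is to derive the $\ell_1$ inequality (S3) with a constant that does not deteriorate as the approximation improves.

\begin{proposition}\label{prop:join}
There are $\gamma,\eta\in(0,1)$, depending only on $r,\gamma_0,M_0,\delta$, with the following property for large $n$. Suppose that $|U^c|\le\eta n$ and $\|\omega-B^U\|_2\le\eta$, that the weight matrix $\omega$ is $\eta$-close to $B$ at every $i\in U$, and that \eqref{eq:star} holds at every $i\notin U$. Then $\omega$ is a $\gamma$-stress.
\end{proposition}

To treat all noise distributions together, we reveal the measurements in order of increasing error. Give each pair an independent Poisson process of rate $\kappa_{ij}/n$ on $(0,\infty)$. Regard an arrival at time $t\le\lambda$ as a measurement with error
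\begin{equation}\label{eq:q}
q(t)=\inf\{y\ge0:\lambda F(y)\ge t\},
\end{equation}
and note that $q(t)=\infty$ for $t>\lambda$. This reproduces the sampling model, and $\xi_{ij}$ is the value of $q$ at the first arrival of the pair.

\begin{proposition}\label{prop:time}
Let $0<\eps<\tau$. There are positive constants $\gamma,M,C$ and sets $\mathcal G_n$ of configurations with $\mu^{\otimes n}(\mathcal G_n)\to1$, all depending only on $(\mu,\kappa,\eps)$, with the following property. For each configuration in $\mathcal G_n$, the matrix $X$ has rank $r$, and there are a random $\gamma$-stress $\omega$ and random times $T_1,\dots,T_n$ such that
\begin{itemize}
\item[(i)] $\deg_i(\omega)\le M$ for all $i$;
\item[(ii)] each pair with $\omega_{ij}>0$ has an arrival by time $\max\{T_i,T_j\}$;
\item[(iii)] $\PP(T_i>t)\le Ce^{-(\tau-\eps)t}$ for all $i$ and all $t\ge0$.
\end{itemize}
\end{proposition}

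Propositions \ref{prop:det} and \ref{prop:time} give our main bound. If a bound $b\ge1$ on the diameter is known, we may replace $d_{ij}$ by $\min\{d_{ij},b\}$ without violating \eqref{eq:data}. This keeps \eqref{eq:MVU} bounded on disconnected graphs. Put
\[
\mathcal R(a)=\int_0^be^{-a\lambda F(t)}\,dt.
\]

\begin{theorem}\label{thm:main}
Let $0<\eps<\tau$. There is $C=C(\mu,\kappa,\eps)$ such that the following hold for every configuration in $\mathcal G_n$, every $\lambda>0$ and every $F$.
\begin{itemize}
\item[(i)] With probability at least $1-Cn\,e^{-(\tau-\eps)\lambda F(0)}$, for all data satisfying \eqref{eq:data}, the only admissible matrix is $\oK$.
\item[(ii)] We have
\[
\E\big[\sup\err(D)\big]\le Cb\,\mathcal R(\tau-\eps),
\]
where the supremum is over all data satisfying \eqref{eq:data} and $d_{ij}\le b$, and over all admissible $K$.
\end{itemize}
\end{theorem}

Three cases show what the theorem says. For exact measurements, the error is at most $Cb^2e^{-(\tau-\eps)\lambda}$, so $O(n)$ distances give any fixed accuracy. If only a fraction $F(0)>0$ of the measurements is exact, recovery is still exact once $\lambda F(0)\ge(1+\eps)\tau^{-1}\log n$, whatever the other errors are. If the errors are uniform on $[0,\sigma]$, the error is $O(\sigma/\lambda+e^{-(\tau-\eps)\lambda})$ for fixed $b$. The noise term then decays like $n/m$, faster than the usual $\sqrt{n/m}$.

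The same certificate applies to two-sided noise. Suppose now that the $l$-th measurement, on the pair $i_lj_l$, reports $y_l=\oD_{i_lj_l}+z_l$. Given the points and the pairs, let the $z_l$ be independent and centered, with $\E|z_l|^q\le q!\,\sigma^q$ for all integers $q\ge2$. This covers the sub-Gaussian model of \cite{DQ} once the noise variance is subtracted from the squared measurements. The slack form of MVU is
\begin{equation}\label{eq:slack}
\max\ \Tr K-\nu\sum_l(D_{i_lj_l}-y_l)^2\quad\text{s.t.}\quad K\succeq0,\quad K\one=0.
\end{equation}
The slack form of MVE replaces $\Tr K$ as before.

\begin{theorem}\label{thm:slack}
Let $\eps>0$ and $\lambda\ge(1+\eps)\tau^{-1}\log n$. There is $c=c(\mu,\kappa,\eps)>0$ such that, if $0<\nu\le c/(\sigma\sqrt{\lambda\log n})$, the global optima of both slack models satisfy $\err(D)=O_{\PP}(1/(\nu\lambda))$. For the largest allowed $\nu$, this is $O_{\PP}(\sigma\sqrt{\log n/\lambda})$.
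\end{theorem}

The weight $1/\nu$ of the variance must dominate the spectral norm of the noise. This is the usual rule for choosing a nuclear norm penalty, although the term has the opposite sign.

\section{Sharp Threshold and Lower Bounds}\label{sec:sharp}

We first show that $\tau$ is the right constant for variance maximization. We then compare MVU with arbitrary estimators.

\subsection{The Threshold of MVU and MVE}

\begin{theorem}\label{thm:threshold}
Let the measurements be exact, that is, $F(0)=1$, and let $0<\eps<1$. The following hold with probability tending to one.
\begin{itemize}
\item[(i)] If $\lambda\ge(1+\eps)\tau^{-1}\log n$, then $\oK$ is the unique optimum of MVU and of MVE for all data satisfying \eqref{eq:data}.
\item[(ii)] If $\lambda\le(1-\eps)\tau^{-1}\log n$ and $d_{ij}=\od_{ij}+\xi_{ij}$, then some feasible $K$ of rank at most $r$ has $\Tr K>\Tr\oK$. Hence $\oK$ is optimal for neither model.
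\end{itemize}
\end{theorem}

By (ii), adding the nonconvex constraint that $K$ have rank at most $r$ would not lower the threshold. Under uniform sampling, $\tau=1/2$ for centrally symmetric $\mu$. For the uniform distribution on a convex body, Gr\"unbaum's inequality \cite{Grunbaum} gives $\tau\ge(r/(r+1))^r>1/e$, with equality in the first inequality for a simplex. For example, the threshold is $n\log n$ measurements for a disc and $\frac98n\log n$ for a triangle.

\subsection{A Lower Bound for All Estimators}

An estimator $\widehat D$ is any function of $(d_{ij})$. It may depend on $\mu$, $\lambda$ and $F$. In the next theorem, probabilities include the random choice of the points.

\begin{theorem}\label{thm:lower}
Let $\kappa\equiv1$ and $0<\eps\le1/4$. Suppose that the density is bounded away from zero near some point of a hyperplane that bisects $\mu$. For each of the following statements, there is a randomized rule for choosing data that satisfy \eqref{eq:data} and $d_{ij}\le1$, under which the statement holds for every estimator.
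\begin{itemize}
\item[(i)] Let $\mathcal G_n$ be any sets of configurations with $\mu^{\otimes n}(\mathcal G_n)\to1$. For large $n$ and all $\lambda$ and $F$,
\[
\E\big[\err(\widehat D)\one_{\mathcal G_n}\big]\ge\frac cb\,\mathcal R\big(\tfrac12+\eps\big),\qquad c=c(\mu,\eps)>0.
\]
\item[(ii)] If $F(0)=1$ and $\lambda\le(2-\eps)\log n$, then $\PP(\widehat D=\oD)\to0$.
\end{itemize}
\end{theorem}

When $\tau=1/2$, these bounds match Theorems \ref{thm:main} and \ref{thm:threshold}. Distances known to be exact determine a generic configuration already at $\lambda\sim\log n$ \cite{LNPR}. In the symmetric case, then, robustness to overestimates costs exactly a factor two in sample size, and MVU pays no more.

\section{Conclusions}\label{sec:concl}

Variance maximization recovers Euclidean distances from sparse random upper bounds. It acts as a nuclear norm penalty on the complement of the true subspace. To first order, its sample complexity is decided by whether a single point can be reflected away from the centroid. For symmetric distributions this makes MVU optimal among estimators that tolerate overestimates.

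Several questions remain. Our constants depend on the dimension and on the radius $h$, both of which are fixed, so the nearest neighbor rule with a shrinking radius is not covered. Our loss is the mean absolute error, whereas \cite{DQ} bounds the mean squared error. The results for MVE concern its global optima. Finally, when $\tau<1/2$ we do not know whether another estimator reaches the threshold $2\log n$.

\appendix

\section{Proof of Proposition \ref{prop:det}}

Let $\Delta=K-\oK$, $W=(I-P)K^{1/2}$ and $V=(I-P/2)\Delta X(X^TX)^{-1}$. Then \eqref{eq:dec} holds, and $W^T\one=0$, $W^TX=0$ and $V^T\one=0$. Subtract from $V$ its orthogonal projection onto $\{XS:S^T=-S\}$. This preserves these identities and makes $X^TV$ symmetric, so $\Pi'(v)=0$.

With $W_i$ the rows of $W$, we have
\begin{equation}\label{eq:g}
g_{ij}:=D_{ij}-\oD_{ij}=2e_{ij}(v)+\|W_i-W_j\|^2,\qquad
\Tr\Delta=2\sum_i\ip{x_i}{v_i}+\|W\|^2.
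\end{equation}
Hence $\sum_{i,j}|g_{ij}|\le4n\|v\|_1+2n\|W\|^2$, which is the first claim.

Let $S^\pm=\sum_{i<j}\omega_{ij}(\pm g_{ij})_+$ and $E=\sum_{i<j}\omega_{ij}\|W_i-W_j\|^2$. Applying (S2) to each column of $W$ gives $E-\|W\|^2\ge\gamma E/2$. By \eqref{eq:g} and (S1),
\[
S^+-S^-=2\sum_i\ip{f_i(\omega)}{v_i}+E\ge\Tr\Delta+\frac\gamma2E-\frac{\gamma^2}4\|v\|_1.
\]
By \eqref{eq:g} and (S3), $2\gamma\|v\|_1\le S^++S^-+E$. Therefore
\[
\frac{\gamma^2}2\|v\|_1+\frac\gamma4E\le S^++S^-+\frac\gamma2E\le2S^+-\Tr\Delta+\frac{\gamma^2}4\|v\|_1.
\]
Since $E\ge\|W\|^2$, this proves \eqref{eq:det}. \qed

\section{Proof of Lemma \ref{lem:dense}}

Let $4\rho$ be the least eigenvalue of the covariance of $\mu$. Let $\mu'$ be any probability measure on the unit ball with mean zero and covariance $\Sigma\succeq2\rho I$. The kernel
\[
\psi(x,y)=\frac{1+\rho\,x^T\Sigma^{-1}y}{1-\rho}
\]
takes values in $[1/2,3]$. For a bounded function $w$ and a bounded vector field $v$, write $e(x,y)=\ip{x-y}{v(x)-v(y)}$. With all integrals taken against $\mu'$, we claim that
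\begin{align}
\int\psi(x,y)(x-y)\,d\mu'(y)&=x,\label{eq:p1}\\
\frac12\iint\psi\,(w(x)-w(y))^2&\ge(1+\rho)\int w^2-2\Big(\int w\Big)^2-2\Big\|\int wx\Big\|^2,\label{eq:p2}\\
\frac12\iint\psi\,e^2&\ge\rho\int\|v\|^2-\Big\|\int v\Big\|^2-\Big\|\sk\int xv^T\Big\|^2.\label{eq:p3}
\end{align}
The first is immediate. The left side of \eqref{eq:p2} equals
\[
\frac1{1-\rho}\Big[\int w^2-\Big(\int w\Big)^2-\rho\Big\|\Sigma^{-1/2}\int wx\Big\|^2\Big],
\]
which gives the second. For the third, subtract from $v$ its mean. This changes neither $e$ nor $G=\int xv^T$. The function $\ip x{v(y)}+\ip y{v(x)}$ now has zero marginals, so it is orthogonal to $\ip x{v(x)}+\ip y{v(y)}$. Thus
\[
\frac12\iint e^2\ge\frac12\iint\big(\ip x{v(y)}+\ip y{v(x)}\big)^2
=\int v^T\Sigma v+\Tr G^2\ge2\rho\int\|v\|^2-\|\sk G\|^2.
\]
Restoring the mean and using $\psi\ge1/2$ gives \eqref{eq:p3}.

{\bf Global rule.} Take $\mu'$ to be the empirical measure of the $x_i$. Its covariance is at least $2\rho I$ with probability tending to one. Put $B_{ij}=\psi(x_i,x_j)/n$ for $i\ne j$. The lemma follows from \eqref{eq:p1}--\eqref{eq:p3} and $\kappa\ge\kappa_0$.

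{\bf Local rule.} Take $\mu'=\mu$. We replace each long cable by a chain of $\ell=\lceil2/h\rceil$ short ones. For $x,y\in\mathcal X$ put $z_a=x+(a/\ell)(y-x)$, and define a measure $\pi$ on $\mathcal X^2$ by
\[
\int\phi\,d\pi=\ell\sum_{a=1}^\ell\iint\psi(x,y)\,\phi(z_{a-1},z_a)\,d\mu(x)\,d\mu(y).
\]
This measure is symmetric and is supported on pairs at distance at most $h/2$. The linear map $(x,y)\mapsto(z_{a-1},z_a)$ has determinant $\ell^{-r}$ and sends $\mathcal X^2$ into itself. The bounds on the density therefore give $\pi\le M'\mu\otimes\mu$ for a constant $M'$.

We have $z_{a-1}-z_a=(x-y)/\ell$ and $e(x,y)=\ell\sum_ae(z_{a-1},z_a)$. Symmetry, telescoping and \eqref{eq:p1} give
\begin{equation}\label{eq:chain}
\int w(z)(z-z')\,d\pi=\frac12\iint\psi\,(w(x)-w(y))(x-y)=\int w(x)\,x\,d\mu.
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chain2}
\int(w(z)-w(z'))^2d\pi\ge\iint\psi\,(w(x)-w(y))^2,\qquad\int e^2d\pi\ge\ell^{-2}\iint\psi\,e^2.
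\end{equation}

We use the following fact \cite{GTS}. For a density bounded above and away from zero on a bounded connected Lipschitz domain, there is $\zeta=o(1)$ such that, with probability tending to one, the domain can be partitioned into sets $\mathcal X_i$ of mass $1/n$ with $\mathcal X_i$ within distance $\zeta$ of $p_i$. For $r=1$, quantile intervals do this. Since $\overline p\to0$ in probability, we may replace $p_i$ by $x_i$ after enlarging $\zeta$.

Put $B_{ij}=n\pi(\mathcal X_i\times\mathcal X_j)$ for $i\ne j$. Then $B_{ij}\le M'/n$. For large $n$, $B_{ij}>0$ implies $\|p_i-p_j\|\le h$, so $B_{ij}\le(M'/\kappa_0)\kappa_{ij}/n$. Taking $w=n\one_{\mathcal X_i}$ in \eqref{eq:chain} gives $f_i(B)=x_i+O(\zeta)$.

Finally, apply \eqref{eq:chain2}, \eqref{eq:p2} and \eqref{eq:p3} to the functions equal to $w_i$ and $v_i$ on $\mathcal X_i$, and multiply by $n$. Replacing each position $z\in\mathcal X_i$ by $x_i$ changes each term by at most $O(\zeta)\|w\|^2$ or $O(\zeta)\|v\|^2$. This proves \eqref{eq:dense} with $\gamma_0=\rho/(2\ell^2)$ for large $n$. \qed

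\section{Proof of Lemma \ref{lem:core}}

The use of Grothendieck's theorem on sparse graphs follows \cite{GV,LLV}, and the peeling argument follows \cite{AK}. In this proof $C$ depends only on $r$ and $M_0$.

Let $\theta\in(0,1)$ be small, let $k\ge18M_0/\theta^4$, and put $Z=A/k-B$. For sign vectors $a,a'$, the quantity $a^TZa'$ is a sum of independent centered terms bounded by $2/k$, with total variance at most $2M_0n/k$. By Bernstein's inequality, it exceeds $\theta^2n$ with probability at most $\exp(-\theta^4kn/(6M_0))\le e^{-3n}$. So with probability at least $1-e^{-n}$, we have $a^TZa'\le\theta^2n$ for all $4^n$ pairs of sign vectors.

Grothendieck's factorization theorem \cite{Pisier} then gives probability vectors $\alpha,\alpha'$ such that, for all real $a,a'$,
\[
|a^TZa'|\le2\theta^2n\Big(\sum_i\alpha_ia_i^2\Big)^{1/2}\Big(\sum_i\alpha_i'a_i'^2\Big)^{1/2}.
\]
The set $U_0=\{i:\alpha_i+\alpha_i'\le2/(\theta n)\}$ satisfies $|U_0^c|\le\theta n$ and $\|Z^{U_0}\|_2\le4\theta$.

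Let $R_0$ consist of the $i\in U_0$ for which $|\sum_{j\in U_0}Z_{ij}\phi(x_j)|>\sqrt\theta$ for some monomial $\phi$ of degree at most two. Since $|\phi(x_j)|\le1$, the spectral bound gives $|R_0|\le C\theta n$. Start with $R=R_0$. As long as some $i\in U_0\setminus R$ has $\sum_{j\in R}A_{ij}/k>\sqrt\theta$, add it to $R$. If $R$ reached size $2|R_0|>0$, then at that moment
\[
\sqrt\theta\,|R|\le\one_R^T(A/k)\one_R\le(4\theta+M_0|R|/n)|R|\le C\theta|R|,
\]
which is false for small $\theta$. The process therefore stops with $|R|\le2|R_0|$.

Put $U=U_0\setminus R$. For $i\in U$ and each monomial $\phi$ as above,
\[
\Big|\sum_{j\in U}\frac{A_{ij}}k\phi(x_j)-\sum_jB_{ij}\phi(x_j)\Big|\le2\sqrt\theta+M_0\theta.
\]
The entries of $\deg_i$, $f_i$ and $\Gamma_i$ are combinations of such sums with bounded coefficients. Taking $\theta$ small proves the lemma. \qed

\section{Proof of Lemma \ref{lem:star}}

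Let $\mathcal Z$ be the compact convex set of all averages $\sum_{j\in\Lambda_i}\pi_jx_j$, where $\pi$ is a probability vector with entries at most $1/s$. Approximating a unit vector $u$ by a point of the net shows that
\[
\max_{y\in\mathcal Z}\ip uy\ge\min\{0,\ip u{x_i}\}+2\delta.
\]
Let $z$ be one of the $2r$ vectors of length $\delta$ along the coordinate axes. On the segment $\{tx_i+z:\delta\le t\le1-\delta\}$, the minimum of $\ip u\cdot$ is at most the right side of the last display. So no hyperplane strictly separates the segment from $\mathcal Z$, and the two sets meet. This gives $\pi^z$ and $t_z\in[\delta,1-\delta]$ with
\[
\sum_j\pi_j^z(x_i-x_j)=(1-t_z)x_i-z.
\]
Let $\pi$ and $t$ be the averages of $\pi^z$ and $t_z$ over $z$, and put $\omega_{ij}=\pi_j/(1-t)$. The bound on the weights and the first two parts of \eqref{eq:star} follow. For a unit vector $u$, Jensen's inequality gives
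\[
u^T\Gamma_i(\omega)u\ge\frac1{2r}\sum_z\big((1-t_z)\ip{x_i}u-\ip zu\big)^2\ge\frac{\delta^2}{2r}.
\]
The last step holds because, for one of the two vectors $z$ on each axis, the two terms in the bracket do not have opposite signs. \qed

\section{Proof of Proposition \ref{prop:join}}

{\bf Step 1: quadratic inequalities.} We have
\begin{align*}
E_\omega(w)&=\sum_i\deg_i(\omega)w_i^2-w^T\omega w,\\
Q_\omega(v)&=\sum_iv_i^T\Gamma_i(\omega)v_i-\sum_{i,j}\omega_{ij}\ip{x_i-x_j}{v_i}\ip{x_i-x_j}{v_j}.
\end{align*}
In coordinates, the last sum consists of $4r^2$ terms $\pm a^T\omega a'$ with $\|a\|,\|a'\|\le\|v\|$. Compare these formulas with those for $E_B(w^U)$ and $Q_B(v^U)$. The hypotheses give
\begin{align*}
E_\omega(w)&\ge E_B(w^U)+(1+\delta)\|w^{U^c}\|^2-2\eta\|w\|^2,\\
Q_\omega(v)&\ge Q_B(v^U)+\frac{\delta^2}{2r}\|v^{U^c}\|^2-(4r^2+1)\eta\|v\|^2.
\end{align*}
Since $|U^c|\le\eta n$, we have $\Pi(w^U)\le2\Pi(w)+4\eta\|w\|^2$, and the same holds for $\Pi'$. Put $\gamma_1=\frac12\min\{\gamma_0,\delta^2/(2r)\}$. For small $\eta$, \eqref{eq:dense} yields
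\begin{equation}\label{eq:quad}
E_\omega(w)\ge(1+\gamma_1)\|w\|^2-2M_0\Pi(w),\qquad Q_\omega(v)\ge\gamma_1\|v\|^2-2M_0\Pi'(v).
\end{equation}
This proves (S2) for every $\gamma\le\gamma_1$. Taking $v$ supported at one index gives $\Gamma_i(\omega)\succeq\frac12\gamma_1I$ for large $n$. As $\|x_i-x_j\|\le1$, it follows that
\begin{equation}\label{eq:local}
\sum_j\omega_{ij}|\ip{x_i-x_j}u|\ge\tfrac12\gamma_1\|u\|\qquad\text{for all }i\text{ and }u\in\R^r.
\end{equation}
The bounds $B_{ij}\le M_0/n$ and $\|\omega-B^U\|_2\le\eta$ also give
\begin{equation}\label{eq:mix}
a^T\omega a'\le\frac{M_0}n\|a\|_1\|a'\|_1+\eta\|a\|\,\|a'\|\qquad\text{for all }a,a'\in\R^n.
\end{equation}

{\bf Step 2: large displacements.} Let $\Pi'(v)=0$ and normalize so that $\|v\|_1=n$. Define $S$ by $\sum_{i<j}\omega_{ij}|e_{ij}(v)|=Sn$. We must bound $S$ from below.

Fix $T\ge2M_0/\gamma_1$. Put $a_i=\|v_i\|$ and $R=\{i:a_i>T\}$, and write $v'=v^{R^c}$, $a'=a^{R^c}$ and $y=\|v^R\|_1/n$. Then $|R|\le n/T$ and $\|a'\|^2\le Tn$. Let $\theta=M_0/T+\eta$ and $R_t=\{i\in R:a_i>t\}$. By \eqref{eq:mix},
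\[
\one_R^T\omega a'\le\theta n,\qquad
\sum_{i,j\in R}\omega_{ij}\min\{a_i,a_j\}=\int_0^\infty\one_{R_t}^T\omega\one_{R_t}\,dt\le\theta\int_0^\infty|R_t|\,dt\le\theta n.
\]
If $i\in R$ and $j\notin R$, then $|e_{ij}(v)|\ge|\ip{x_i-x_j}{v_i}|-a_j$. If $i,j\in R$, then
\[
|e_{ij}(v)|\ge|\ip{x_i-x_j}{v_i}|+|\ip{x_i-x_j}{v_j}|-2\min\{a_i,a_j\}.
\]
Summing over the pairs that meet $R$ and using \eqref{eq:local}, we get
\begin{equation}\label{eq:large}
S\ge\tfrac12\gamma_1y-2\theta.
\end{equation}

{\bf Step 3: small displacements.} For $i,j\notin R$ we have $|e_{ij}(v)|\le2T$. Applying \eqref{eq:mix} to $\one_R$ and the vector $(a_j'^2)_j$ gives
\[
Q_\omega(v')\le2TSn+\sum_{i\in R}\sum_j\omega_{ij}a_j'^2\le2TSn+\frac{M_0}T\|v'\|^2+\eta Tn.
\]
On the other hand, $\Pi'(v')=\Pi'(v^R)\le2y^2n$ and $\|v'\|^2\ge(1-y)^2n$. Thus \eqref{eq:quad} gives
\begin{equation}\label{eq:small}
\tfrac12\gamma_1(1-y)^2-4M_0y^2\le T(2S+\eta).
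\end{equation}
Choose $T$ so large that the left side is at least $\gamma_1/4$ whenever $0\le y\le10M_0/(\gamma_1T)$. This choice does not involve $\eta$. Put $\gamma=\gamma_1/(12T)$, and require $\eta\le\gamma^2/16$ in addition to the condition of Step 1.

Suppose that $S<\gamma$. Then $S$ and $\eta$ are at most $M_0/T$, so \eqref{eq:large} gives $y\le10M_0/(\gamma_1T)$. Now \eqref{eq:small} gives $\gamma_1/4<3T\gamma$, a contradiction. This proves (S3). Finally, $\|f_i(\omega)-x_i\|\le\eta+\zeta_n$ for every $i$, which gives (S1) for large $n$. \qed

\section{Proofs of Proposition \ref{prop:time} and Theorem \ref{thm:main}}

{\bf Choice of constants.} Since $\mu$ has a density and compact support, we can choose $\delta<1/2$ so that every slab of width $5\delta$ has mass at most $\eps/8$. Fix a finite $\delta$-net $\mathcal U$. Take $\gamma$ and $\eta$ from Proposition \ref{prop:join}. Choose $s$ with $1/(\delta\sqrt s)\le\eta/2$. Then choose $\beta\le\eta/2$ with $\beta(1+s|\mathcal U|)\le\eps/4$, and take $k$ from Lemma \ref{lem:core}.

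For large $n$, let $\mathcal G_n$ be the set of configurations for which $X$ has rank $r$, the conclusion of Lemma \ref{lem:dense} holds, and
\begin{equation}\label{eq:rate}
\frac1n\sum_{j\in H_{i,u}}\kappa_{ij}\ge\tau-\frac\eps4\qquad\text{for all }i\text{ and all }u\in\mathcal U.
\end{equation}
For small $n$, let $\mathcal G_n$ be empty. If $\|\overline p\|\le\delta$, then $H_{i,u}$ contains every $j\ne i$ with $\ip u{p_j}\ge\min\{0,\ip u{p_i}\}+5\delta$. By \eqref{eq:tau}, the integral of $\kappa(p_i,\cdot)$ over that halfspace is almost surely at least $\tau-\eps/8$. Hoeffding's inequality, applied conditionally on $p_i$, and a union bound show that $\mu^{\otimes n}(\mathcal G_n)\to1$. Fix a configuration in $\mathcal G_n$.

{\bf The core.} Divide time into windows of length $L=2kM_0$. For $n\ge L$, the pair $ij$ has an arrival in a given window with probability $1-e^{-L\kappa_{ij}/n}\ge kB_{ij}$. By independent thinning, each window yields a graph with the law in Lemma \ref{lem:core}. Let $T_0$ be the end of the first window in which the conclusion of that lemma holds, and let $U$ and $\omega^0=A^U/k$ come from that window. Windows fail independently with probability at most $e^{-n}$, so $\E e^{T_0}\le2e^L$ for large $n$. Put $T_i=T_0$ for $i\in U$.

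{\bf The stars.} After $T_0$, the Poisson processes start afresh. Treat the indices $i\notin U$ one at a time. Call $j$ \emph{free} if it lies in $U$ and in no earlier star. For each $u\in\mathcal U$, select the first $s$ distinct free indices $j\in H_{i,u}$ for which the pair $ij$ has an arrival after $T_0$. Let $\Lambda_i$ be the union of these selections, and let $T_i$ be the time at which all of them are complete.

At every stage, at most $\beta n(1+s|\mathcal U|)\le\eps n/4$ indices are outside $U$ or already selected. By \eqref{eq:rate}, the next selection for a given $u$ occurs at rate at least $\tau-\eps/2$. The processes used for $i$ are independent of those used for earlier stars. Given the core and the earlier stars, the waiting time for each $u$ is therefore stochastically dominated by a sum of $s$ independent exponential variables of that rate. Hence
\[
\E e^{(\tau-\eps)T_i}\le2e^L\,|\mathcal U|\,(2/\eps)^s,
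\]
which proves (iii).

Lemma \ref{lem:star} gives weights on each star. The stars are vertex-disjoint, so their total weight matrix $\omega^1$ satisfies
\[
\|\omega^1\|_2\le\max_{i\notin U}\Big(\sum_j(\omega^1_{ij})^2\Big)^{1/2}\le\frac1{\delta\sqrt s}\le\frac\eta2.
\]
They change the degree, force and stiffness at each $j\in U$ by at most $1/(\delta s)\le\eta/2$. By Proposition \ref{prop:join}, $\omega=\omega^0+\omega^1$ is a $\gamma$-stress. Its degrees are at most $M=M_0+1/\delta$, and (ii) holds by construction. This proves Proposition \ref{prop:time}.

{\bf Proof of Theorem \ref{thm:main}.} For admissible $K$, Proposition \ref{prop:det} gives
\begin{equation}\label{eq:final}
\err(D)\le\frac{32}{\gamma^2n}\sum_{i<j}\omega_{ij}\big(d_{ij}^2-\od_{ij}^{\,2}\big),
\end{equation}
where the sum is over the support of $\omega$. On that support, $\xi_{ij}\le\max\{q(T_i),q(T_j)\}$. By \eqref{eq:q}, $q(T_i)>t$ if and only if $T_i>\lambda F(t)$.

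If every $T_i$ is at most $\lambda F(0)$, the right side of \eqref{eq:final} vanishes. A union bound proves (i). If $d_{ij}\le b$, then $d_{ij}^2-\od_{ij}^{\,2}\le2b\min\{\xi_{ij},b\}$, so the sum in \eqref{eq:final} is at most $2bM\sum_i\min\{q(T_i),b\}$. Part (ii) follows from
\[
\E\min\{q(T_i),b\}=\int_0^b\PP\big(T_i>\lambda F(t)\big)\,dt\le C\mathcal R(\tau-\eps).
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:slack}}

The measurements are the arrivals up to time $\lambda$. Choose $\eps'\in(0,\tau)$ with $(\tau-\eps')(1-\eps')(1+\eps)>\tau$, and use Proposition \ref{prop:time} with $\eps'$. Below, $C$ depends only on $(\mu,\kappa,\eps)$.

We first spread the stress over many measurements. For each integer $0\le a\le\eps'\lambda$, apply the proposition to the processes restarted at time $a$. This gives a stress $\omega^a$ and times $T_i^a$. Assign the weight of each pair to its first arrival after $a$, so that $\omega^a$ is a vector indexed by arrivals. The probability that some $\omega^a$ uses an arrival after $\lambda$ is at most $Cn\sum_ae^{-(\tau-\eps')(\lambda-a)}=o(1)$.

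For $a\le a'$, the vector $\omega^{a'}$ has entries at most $M$ and uses only arrivals after $a'$. Hence
\[
\E\ip{\omega^a}{\omega^{a'}}\le M^2\sum_i\PP(T_i^a>a'-a)\le Cne^{-(\tau-\eps')(a'-a)}.
\]
The average $\overline\omega$ of the $\omega^a$ therefore satisfies $\E\|\overline\omega\|^2\le Cn/\lambda$. Let $g=(D_{i_lj_l}-\oD_{i_lj_l})_l$. Averaging \eqref{eq:det} shows that, with probability tending to one, every centered Gram matrix satisfies
\begin{equation}\label{eq:spread}
\frac{\gamma^2}4\mathcal N(K)\le2\|\overline\omega\|\,\|g\|+\Tr\oK-\Tr K.
\end{equation}

Next we bound the noise. Let $L_l$ be the Laplacian of the single edge $i_lj_l$, and put $Z=\sum_lz_lL_l$. Since $\lambda\ge\log n$, with probability tending to one every point is in at most $6\lambda$ measurements. Then $\|\sum_lL_l\|_2\le12\lambda$. Condition on such a sample. We use the matrix Bernstein inequality \cite[Theorem 6.2]{Tropp}: if independent centered symmetric $n\times n$ matrices satisfy $\E Y_l^q\preceq\frac12q!R^{q-2}A_l^2$ for $q\ge2$, then the largest eigenvalue of $\sum_lY_l$ exceeds $t$ with probability at most
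\[
n\exp\Big(-\frac{t^2/2}{\|\sum_lA_l^2\|_2+Rt}\Big).
\]
It applies to $\pm z_lL_l$ with $R=2\sigma$ and $A_l^2=4\sigma^2L_l$. Its scalar case applies to each entry of $ZX$. With probability tending to one, both $\|Z\|_2$ and $2\max_i\|(ZX)_i\|$ are thus at most $\Theta=C\sigma\sqrt{\lambda\log n}$. By \eqref{eq:dec},
\[
\sum_lz_lg_l=2\ip{ZX}V+\ip Z{WW^T}\le\Theta\,\mathcal N(K).
\]

Comparing an optimum of either slack model with $\oK$ gives
\[
\Tr\oK-\Tr K\le2\nu\sum_lz_lg_l-\nu\|g\|^2\le2\nu\Theta\,\mathcal N(K)-\nu\|g\|^2.
\]
Choose $c$ so that $2\nu\Theta\le\gamma^2/8$. Then \eqref{eq:spread} yields
\[
\frac{\gamma^2}8\mathcal N(K)\le2\|\overline\omega\|\,\|g\|-\nu\|g\|^2\le\frac{\|\overline\omega\|^2}\nu=O_{\PP}\Big(\frac n{\nu\lambda}\Big).
\]
The same bound holds for every $K$ whose objective is at least that of $\oK$, so optima exist on this event. The theorem follows from $\err(D)\le4\mathcal N(K)/n$. \qed

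\section{Proof of Theorem \ref{thm:threshold}}

Part (i) follows from Theorem \ref{thm:main}(i), applied with a sufficiently small parameter.

For (ii), put $\eps'=\eps\tau/6$. The integral in \eqref{eq:tau} is continuous in $u$, so a countable dense set of directions suffices there. Hence there are a unit vector $u$ and a set $\mathcal A$ with $\mu(\mathcal A)>0$ such that the integral is at most $\tau+\eps'$ for all $x\in\mathcal A$. Choose $\delta>0$ so that slabs of width $\delta$ have mass at most $\eps'$, and put
\[
H_i=\{y:\ip uy>\min\{0,\ip u{p_i}\}-\delta\}.
\]
By Hoeffding's inequality, the following hold with probability tending to one. At least $\mu(\mathcal A)n/2$ points lie in $\mathcal A$. Each of them satisfies $n^{-1}\sum_{j\ne i:\,p_j\in H_i}\kappa_{ij}\le\tau+3\eps'$. For every $i$, the centroid $c_i$ of the points other than $p_i$ has norm less than $\delta$.

Condition on such a configuration. Let $Y$ count the points $p_i\in\mathcal A$ that have no measured neighbor in $H_i$. Each point of $\mathcal A$ is counted with probability at least $e^{-\lambda(\tau+3\eps')}\ge n^{-1+\eps/2}$, so $\E Y\to\infty$. Two of these events share at most one pair, so
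\[
\operatorname{Var}Y\le\E Y+(e^{\lambda/n}-1)(\E Y)^2.
\]
Thus $Y>0$ with probability tending to one.

Reflect a counted point $p_i$ in the boundary of $H_i$. Its neighbors lie outside $H_i$, so no measured distance increases. Both $p_i$ and $c_i$ lie in the open halfspace $H_i$, so their distance strictly increases. The total variance equals $(1-1/n)\|p_i-c_i\|^2$ plus a term that does not depend on $p_i$. The new configuration lies in $\R^r$, is feasible, and has larger variance. \qed

\section{Proof of Theorem \ref{thm:lower}}

{\bf The adversary.} Rotate so that the bisecting hyperplane is $\{y:\ip uy=a\}$, where $u$ is the first coordinate vector. Take a coordinate cube $\mathcal Q\subset\mathcal X$ of side $2\ell$, centered on the hyperplane, on which the density is bounded away from zero. Make $\ell$ so small that the slab $|\ip uy-a|\le2\ell$ has mass at most $\eps/2$. Write $\mu$ as a mixture that gives weight $\beta>0$ to the uniform law on $\mathcal Q$. Call a point \emph{marked} if it is drawn from that component.

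Let $N=\lfloor(\frac12+\eps)n\rfloor$. Let $\mathcal E$ be the event that each of the two regions $\pm(\ip uy-a)>2\ell$ contains at least $n-N$ points. Then $\PP(\mathcal E)\to1$. On $\mathcal E$, let $I_+$ and $I_-$ be the first $n-N$ indices in these regions. They are unmarked. Give each marked $i$ an independent fair sign $\theta_i$, and put
\[
t_i=\frac12\min\Big\{\ell,\ \min_{j\notin I_{\theta_i},\,j\ne i}\xi_{ij}\Big\}.
\]
Let $A_i$ be the event that $\mathcal E$ holds, $i$ is marked, and $p_i+\theta_it_iu\in\mathcal Q$. Put $p_i'=p_i+\theta_it_iu$ on $A_i$, and $p_i'=p_i$ otherwise. The adversary reports
\[
d_{ij}=\max\big\{\|y-y'\|:\ y\in\{p_i,p_i'\},\ y'\in\{p_j,p_j'\}\big\}.
\]
Clearly $\od_{ij}\le d_{ij}\le1$. Moving $p_i$ to $p_i'$ does not increase its distance to $p_j$ if $j\in I_{\theta_i}$. For every other $j$, the move has length at most $\xi_{ij}/2$. So \eqref{eq:data} holds.

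{\bf A symmetry.} On $\mathcal E$, each $t_i$ is determined by $N-1$ of the variables $\xi_{ij}$, which are independent and identically distributed. These include all pairs that join $i$ to another marked point, and the rest are used by $i$ alone. The joint law of the $t_i$, given the points, marks and signs, therefore depends only on the set of marked indices. Each $t_i$ has conditional mean
\begin{equation}\label{eq:tbar}
\overline t=\frac12\int_0^\ell e^{-(N-1)\lambda F(t)/n}dt\ge\frac\ell{2b}\,\mathcal R\big(\tfrac12+\eps\big),
\end{equation}
where we used that the integrand is nonincreasing.

Consider the joint law of the points, marks, signs and numbers $t_j$. Let $\Phi_i$ replace $(p_i,\theta_i)$ by $(p_i',-\theta_i)$ on $A_i$, and leave everything else fixed. Marked points are uniform on $\mathcal Q$, so the $\Phi_i$ are commuting measure-preserving involutions. They leave the events $A_j$ and the data unchanged, and hence also $\widehat D$.

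{\bf Part (i).} Put $L_i=\sum_j|\widehat D_{ij}-\oD_{ij}|$. On $A_i$, the map $\Phi_i$ changes $\oD_{ij}$ by at least $2\ell t_i$ for each $j\in I_+$, and $|I_+|\ge n/4$. So $L_i+L_i\circ\Phi_i\ge\ell nt_i/2$ on $A_i$. Restricting to outcomes where both configurations lie in $\mathcal G_n$ gives
\[
2\,\E[L_i\one_{\mathcal G_n}]\ge\frac{\ell n}2\Big(\E[t_i\one_{A_i}]-2\,\E[t_i\one_{A_i}\one_{\mathcal G_n^c}]\Big).
\]
Since $t_i\le\ell/2$, a marked point stays in $\mathcal Q$ with probability at least $3/4$ given $t_i$. The first expectation is thus at least $\frac34(\beta-o(1))\overline t$. The second is at most $\overline t\,\PP(\mathcal G_n^c)=o(\overline t)$. Summing over $i$ and using \eqref{eq:tbar} proves (i).

{\bf Part (ii).} Run the construction with $\eps/8$ in place of $\eps$, and let $Y=\#\{i:p_i'\ne p_i\}$. The maps $\Phi_i$ produce $2^Y$ equally likely configurations with the same data. Their distance matrices are distinct, as the distances to $I_+$ show. Hence $\PP(\widehat D=\oD)\le\E2^{-Y}$.

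Given $\mathcal E$ and the marks, each marked point contributes to $Y$ with probability at least $\frac34e^{-(1/2+\eps/8)\lambda}\ge\frac34n^{-1+\eps/4}$. The joint probability of two such events is at most $e^{\lambda/n}$ times the product of their probabilities. With probability tending to one there are at least $\beta n/2$ marked points. Chebyshev's inequality shows that $Y\to\infty$ in probability, which proves (ii). \qed

\end{document}
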